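\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}

\title{\LARGE \bf
A short proof of local partial controllability\\ for the bent 3-link magnetic microswimmer
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a planar microswimmer made of three magnetized segments of equal length, joined by two torsional springs, with the second joint bent at rest. A theorem of Giraldi, Lissy, Moreau and Pomet states that its position is locally controllable, in small time and with small magnetic fields, around the zero-field equilibria. We give a proof that needs no matrix inversion and no determinant. It compares two motions of the swimmer: its response to a torque on the last segment, and a rigid rotation. The proof holds for all positive drag coefficients and all nonzero rest angles in $(-\pi,\pi)$, including obtuse angles at which the determinant of the original proof vanishes.
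\end{abstract}

\section{INTRODUCTION}

Inertia plays no role in the motion of a microscopic swimmer: viscous drag balances the other forces at every instant (see \cite{Purcell}). One way to drive such a swimmer is to magnetize it and to deform it with an external field (see \cite{Dreyfus}). A common model is a chain of rigid segments with elastic joints, whose drag is given by Resistive Force Theory \cite{GrayHancock}.

For chains that are straight at rest, local controllability is studied in \cite{GP,Addendum} for two segments and in \cite{Moreau} for three. In general, the fields used there do not tend to zero with the distance to the target. In \cite{GLMP}, Giraldi, Lissy, Moreau and Pomet consider three segments with a bent rest shape, and state that small fields then suffice to control the position locally. Their proof is the only one we know of. It requires inverting a $5\times5$ resistance matrix symbolically, computing a minor of the Kalman matrix, and discussing the sign of the result.

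In this paper, we prove the same theorem without these computations. From \cite{GLMP} we keep the idea of linearizing and of using only the field component parallel to the first segment. We then work with the inner product defined by viscous dissipation, a classical object (see \cite[Section 3]{ALLM} for chains of segments). For this product the linearized drift is self-adjoint, which shows that a rigid rotation is among the reachable directions. Two torque balances, two force balances and Pythagoras' theorem then show that this rotation and the direct response to the field move the swimmer's end in independent directions.

Section \ref{model} contains the model, the theorem and its complete proof. In Section \ref{comments}, which the proof does not use, we point out angles that the original determinant misses, and we show that the magnetization of the third segment cannot be dispensed with. Section \ref{conclusion} gives some perspectives.

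\section{THE SWIMMER AND ITS CONTROLLABILITY}\label{model}

\subsection{Setting of the Problem}

The model is that of \cite{GLMP}. The segments $S_1,S_2,S_3$ lie in a plane with unit normal $\mathbf e_z$, and their common length is taken as the unit of length. The state is
$$
Z=(x,y,\theta,\alpha_1,\alpha_2)\in\mathbf R^5 .
$$
The segment $S_i$ goes from $\mathbf x_i$ to $\mathbf x_{i+1}=\mathbf x_i+\mathbf e_{i,\parallel}$, where the three unit vectors $\mathbf e_{i,\parallel}$ have polar angles $\theta$, $\theta+\alpha_1$ and $\theta+\alpha_1+\alpha_2$. We set $\mathbf e_{i,\bot}=\mathbf e_z\times\mathbf e_{i,\parallel}$. The \emph{position} of the swimmer is $\Pi Z=\mathbf x_1=(x,y)$.

\subsubsection{Elasticity}
The spring at $\mathbf x_2$ applies the torque $-\kappa\alpha_1\mathbf e_z$ to $S_2$, and the spring at $\mathbf x_3$ applies $-\kappa(\alpha_2-\alpha_0)\mathbf e_z$ to $S_3$, where $\alpha_0\in(-\pi,\pi)$. Each applies the opposite torque to the preceding segment. We allow any $\kappa\neq0$, so that the opposite sign convention, used in \cite{GLMP}, is also covered.

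\subsubsection{Hydrodynamics}
A point of $S_i$ with velocity $u_\parallel\mathbf e_{i,\parallel}+u_\bot\mathbf e_{i,\bot}$ feels the drag density $-\xi u_\parallel\mathbf e_{i,\parallel}-\eta u_\bot\mathbf e_{i,\bot}$, where $\xi,\eta>0$.

\subsubsection{Magnetism}
The controls are the components of a uniform field $\mathbf H=H_\parallel\mathbf e_{1,\parallel}+H_\bot\mathbf e_{1,\bot}$, which applies the torque $M_i(\mathbf H\cdot\mathbf e_{i,\bot})\mathbf e_z$ to $S_i$. The segments are magnetized, but we shall only use $M_3\neq0$.

\subsubsection{Equations of motion}
The total force on the swimmer vanishes, and so does, for $j=1,2,3$, the total torque about $\mathbf x_j$ on $S_j\cup\dots\cup S_3$. These five equations form system (1) of \cite{GLMP}. We rewrite them by the principle of virtual power.

A vector $v\in\mathbf R^5$, seen as a value of $\dot Z$ at the state $Z$, is called a \emph{motion}. It defines a velocity field $\mathbf u^v$ on the swimmer and an angular velocity $\omega_i(v)$ of each $S_i$. Since $\mathbf u^v=0$ only for $v=0$, the formula
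$$
\langle v,w\rangle_Z=\sum_{i=1}^3\int_{S_i}\big(\xi\,u^v_\parallel u^w_\parallel+\eta\,u^v_\bot u^w_\bot\big)\,ds
$$
defines an inner product, which is smooth in $Z$.

The canonical basis of $\mathbf R^5$ consists of two unit translations and of the unit rotations of $S_j\cup\dots\cup S_3$ about $\mathbf x_j$. For these five motions $w$, the numbers $-\langle\dot Z,w\rangle_Z$ are the two components of the drag force and the three drag torques. Hence the five equations say that, for all $w\in\mathbf R^5$,
\begin{equation}
\begin{split}
\langle\dot Z,w\rangle_Z={}&-\kappa\big(\alpha_1w_4+(\alpha_2-\alpha_0)w_5\big)\\
&+\sum_{i=1}^3M_i(\mathbf H\cdot\mathbf e_{i,\bot})\,\omega_i(w).
\end{split}
\label{dyn}
\end{equation}
This determines $\dot Z$ as a smooth function of $(Z,H_\parallel,H_\bot)$. As in \cite{GLMP}, the equilibria we consider are those with zero field, namely the states $(x,y,\theta,0,\alpha_0)$.

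\subsection{Partial Controllability and the Linear Test}

\begin{mydef}
A control system $\dot Z=f(Z,h)$ with $f(Z^e,0)=0$ is \emph{small-time locally partially controllable} (STLPC) at $Z^e$ with respect to $(x,y)$ if, for every $\epsilon>0$, there is $\delta>0$ with the following property. Whenever $|Z^0-Z^e|<\delta$ and $|\mathbf x^f-\Pi Z^e|<\delta$, some control with $|h(t)|\leq\epsilon$ on $[0,\epsilon]$ steers $Z(0)=Z^0$ to a state such that $\Pi Z(\epsilon)=\mathbf x^f$.
\end{mydef}

We use the standard linear test, with its usual proof through the Gramian (compare \cite[Sections 1.2 and 3.1]{Coron}).

\begin{mylem}\label{test}
Let $f$ be smooth, $h$ scalar and $f(Z^e,0)=0$. Set $A=\partial_Zf(Z^e,0)$ and $B=\partial_hf(Z^e,0)$. If the vectors $g(t)=\Pi e^{tA}B$, $t\in\mathbf R$, span $\mathbf R^2$, then the system is STLPC at $Z^e$ with respect to $(x,y)$.
\end{mylem}

\emph{Proof}. Fix $\epsilon>0$. Since $g$ is analytic, its values on $[0,\epsilon]$ already span $\mathbf R^2$, so $W=\int_0^\epsilon gg^T\,dt$ is invertible. For $p\in\mathbf R^2$, apply the control $h(t)=p\cdot g(\epsilon-t)$ from $Z^0$, and set $\Phi(Z^0,p)=\Pi Z(\epsilon)$. The map $\Phi$ is defined and smooth near $(Z^e,0)$, and Duhamel's formula gives $\partial_p\Phi(Z^e,0)=W$. By the implicit function theorem, the equation $\Phi(Z^0,p)=\mathbf x^f$ has, for $(Z^0,\mathbf x^f)$ near $(Z^e,\Pi Z^e)$, a continuous solution $p$ that vanishes at this point. Thus $|h|\leq\epsilon$ if $\delta$ is small. \hfill$\square$

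\subsection{Local Controllability of the Position}

The following statement is Theorem 3 of \cite{GLMP}, with the assumptions on the parameters written out.

\begin{mythm}\label{main}
Let $\xi,\eta>0$, $\kappa\neq0$, $M_3\neq0$ and $0<|\alpha_0|<\pi$. Then system \eqref{dyn} is STLPC with respect to $(x,y)$ at every equilibrium $Z^e=(x,y,\theta,0,\alpha_0)$.
\end{mythm}

\emph{Proof}. We take $H_\bot=0$ and $h=H_\parallel$. Orthogonality and norms refer to $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_{Z^e}$. Since $\dot Z=0$ at the equilibrium, the dependence of the inner product on $Z$ does not affect the linearization of \eqref{dyn}. The latter is therefore
$$
\dot z=Az-(M_3\sin\alpha_0)\,h\,b,
$$
where $A$ and $b$ are defined by
$$
\langle Av,w\rangle=-\kappa(v_4w_4+v_5w_5),\qquad
\langle b,w\rangle=\omega_3(w).
$$
Thus $b\neq0$ is the motion caused by a unit torque on $S_3$. Let $V$ be the span of the vectors $e^{tA}b$, $t\in\mathbf R$. Since $M_3\sin\alpha_0\neq0$, Lemma \ref{test} reduces the theorem to the equality $\Pi V=\mathbf R^2$.

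\smallskip
\emph{Step 1: $V$ contains a rigid rotation.}
Let $\mathcal T$ be the plane of translations, and note that $b\perp\mathcal T$. Let $r$ be the unit rotation of the whole swimmer about $\mathbf x_3$, and let $\rho$ be its orthogonal projection onto $\mathcal T^\perp$. Then $\rho$ is also a rigid motion with angular velocity $1$.

The operator $A$ is self-adjoint. Its kernel is $\{v_4=v_5=0\}$, that is, the space $\mathcal T\oplus\mathbf R\rho$ of rigid motions. Write $e^{tA}b=\sum_\mu e^{\mu t}b_\mu$, where the $b_\mu$ are the orthogonal projections of $b$ onto the eigenspaces. Distinct exponentials are linearly independent, so every $b_\mu$ lies in $V$. From $b\perp\mathcal T$ and $\langle b,\rho\rangle=1$ we get $b_0=\rho/\|\rho\|^2$. Hence $V$ contains both $b$ and $\rho$.

\smallskip
\emph{Step 2: how $b$ and $\rho$ move the straight part.}
At $Z^e$, the set $S_1\cup S_2$ is a straight segment. In any motion $v$, its tangential velocity is constant. Its normal velocity is continuous and affine on each of $S_1$ and $S_2$. Let $\nu(v)=(\nu_1,\nu_2,\nu_3)$ be the values of this normal velocity at $\mathbf x_1,\mathbf x_2,\mathbf x_3$.

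Let $w'$ and $w''$ be the motions that leave $S_3$ still and satisfy $\nu(w')=(1,0,0)$ and $\nu(w'')=(0,1,0)$. They have no tangential velocity, so integrating products of affine functions gives
\begin{equation}
\begin{aligned}
\langle v,w'\rangle&=\tfrac{\eta}{6}(2\nu_1+\nu_2),\\
\langle v,w''\rangle&=\tfrac{\eta}{6}(\nu_1+4\nu_2+\nu_3).
\end{aligned}
\label{hat}
\end{equation}
Both numbers vanish for $v=b$, since $\omega_3(w')=\omega_3(w'')=0$. Hence
\begin{equation}
\nu(b)\in\mathbf R\,(1,-2,7).
\label{nub}
\end{equation}

In the motion $\rho$, the normal velocity at distance $s\in[0,2]$ from $\mathbf x_1$ is $m+s$, for some constant $m$. The velocity field of $r$ is normal to every segment, so $\|r\|^2=\eta(\frac83+\frac13)=3\eta$. By Pythagoras' theorem,
$$
3\eta\geq\|\rho\|^2\geq\eta\int_0^2(m+s)^2\,ds\geq\eta\big(4m+\tfrac83\big).
$$
Therefore
\begin{equation}
\nu(\rho)=(m,\,m+1,\,m+2),\qquad m\leq\tfrac1{12}.
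\label{nurho}
\end{equation}

\smallskip
\emph{Step 3: $\Pi b$ and $\Pi\rho$ are independent.}
Suppose that $v=\beta b+\gamma\rho$ satisfies $\Pi v=0$, i.e., leaves $\mathbf x_1$ still. Then $S_1\cup S_2$ has no tangential velocity and $\nu_1=0$, so \eqref{nub} and \eqref{nurho} give
$$
\nu(v)=\gamma\,(0,\;1+3m,\;2-6m).
$$
The normal velocity on $S_1\cup S_2$ thus has integral $\frac12(\nu_1+2\nu_2+\nu_3)=2\gamma$. The point $\mathbf x_3$ has velocity $\nu_3\mathbf e_{1,\bot}$, and $\mathbf e_{1,\bot}\cdot\mathbf e_{3,\parallel}=\sin\alpha_0$, so $S_3$ has tangential velocity $\nu_3\sin\alpha_0$.

Now $v\perp\mathcal T$. Its product with the translation of velocity $\mathbf e_{3,\parallel}$ gives
$$
\gamma\sin\alpha_0\,\big(2\eta+(2-6m)\xi\big)=0.
$$
The last factor is positive by \eqref{nurho}, so $\gamma=0$. Then $v$ leaves $S_1\cup S_2$ still and only turns $S_3$ about $\mathbf x_3$. Its product with the translation of velocity $\mathbf e_{3,\bot}$ gives $\eta\,\omega_3(v)/2=0$. Thus $v=0$ and $\beta=0$. We conclude that $\Pi V=\mathbf R^2$. \hfill$\square$

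\section{COMMENTS ON THE PARAMETERS}\label{comments}

\subsection{Obtuse Rest Angles}

The minor computed in \cite[formula (5)]{GLMP} contains, up to sign, the factor
$$
N(\alpha_0)=9\eta\xi(19\eta+54\xi)\cos\alpha_0+2(\eta+2\xi)\,\Xi,
$$
where
$$
\Xi=\eta^2+19\eta\xi+7\xi^2-(\eta^2-8\eta\xi+7\xi^2)\cos2\alpha_0 .
$$
Its sign is deduced there from $\Xi>0$, which is valid when $\cos\alpha_0\geq0$. However, $N(\pi/2)>0$, while
$$
N(\pi)=-9\eta\xi(13\eta+42\xi)<0.
$$
For every $\xi,\eta>0$, the minor therefore vanishes at some $\alpha_0\in(\pi/2,\pi)$. A footnote of \cite{GLMP} mentions a second minor, which is nonzero only for almost all parameters. The proof above needs no distinction of cases, and confirms the theorem at these angles too.

\subsection{Magnetization of the Third Segment}

The condition $M_3\neq0$ is implicit in \cite{GLMP}, where the minor is proportional to $M_3^2$. It cannot be removed, even if $M_1$ and $M_2$ are nonzero. Take $\xi=\eta=1$, $\cos\alpha_0=-\frac34$ and $(M_1,M_2,M_3)=(21,31,0)$.

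Then $\rho$ is the unit rotation about the centroid $\mathbf x_3-\frac23\mathbf e_{1,\parallel}+\frac16\mathbf e_{3,\parallel}$. This gives $m=-\frac{29}{24}$, and the normal velocity on $S_3$ at distance $s$ from $\mathbf x_3$ is $s-\frac23$. We claim that
$$
48\,\langle\rho,w\rangle=21\,\omega_1(w)+31\,\omega_2(w)
$$
for all $w$. Both sides vanish on translations and on the rotation of $S_3$ alone about $\mathbf x_3$. By \eqref{hat}, both equal $-21$ on $w'$ and $-10$ on $w''$. These motions span $\mathbf R^5$, which proves the claim.

Whenever the swimmer has its rest shape, \eqref{dyn} thus reads $\dot Z=48H_\bot\rho$. Starting from an equilibrium, the swimmer keeps its shape and turns about its centroid, whatever the field. Its position stays on a circle, so the system is not STLPC.

\section{CONCLUSION AND PERSPECTIVES}\label{conclusion}

Local controllability of the position of the bent swimmer comes from two reachable motions of the linearized system, $b$ and $\rho$, neither of which depends on the stiffness. The springs enter only through the self-adjointness and the kernel of $A$, so the same proof applies if they have different nonzero stiffnesses.

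Steps 2 and 3 use the alignment of $S_1$ and $S_2$ at rest. It would be interesting to find a similar argument for chains with more segments or with several bent joints.

\end{document}
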